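# EXACTLY DECODING RANDOM USER AND ITEM EMBEDDINGS THROUGH RELU ACTIVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider ratings $Y_{ui}=\sum_{k=1}^d\mathrm{ReLU}(W_{uk}+X_{ik})$ of $N$ items by $N$ users, where neither the user embeddings $W_u$ nor the item embeddings $X_i$ are known. We assume that the embeddings have i.i.d. entries from an unknown symmetric law with regular tails (e.g. Gaussian, logistic or Laplace), and that $d$ is at most a small power of $N$. We give a polynomial-time algorithm that uses $Nd\,\mathrm{polylog}N$ uniformly random noiseless ratings. With high probability it recovers all but a vanishing fraction of the embeddings exactly, up to permuting and shifting the hidden units. The sample size is optimal up to logarithmic factors, and some exceptional coordinates are unavoidable. Under the same assumptions, the method gives entrywise error bounds for noisy ratings and reconstructs almost all of a random point set from a sample of its $\ell_1$ distances.

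## 1. INTRODUCTION

Neural recommendation models add a user representation to an item representation and pass the sum through nonlinear layers [2, 3]. Oymak and Asif [1] isolated the basic instance $y=\sum_k\mathrm{ReLU}(w[k]+x[k])$. They proved that centered gradient descent decodes the user vector $w$ from a nearly linear number of ratings, provided that the item vectors $x$ are given. In a recommendation system, however, the item vectors must also be learned from the ratings. The underlying question is whether the ratings alone reveal both sets of embeddings.

This paper answers that question for embeddings with i.i.d. entries from a regular symmetric law (Definition 2.1), when $d$ is at most a small power of $N$. We show that $d\,\mathrm{polylog}N$ random ratings per user suffice to recover almost all users and items exactly, in polynomial time and without knowing the law. Thus not knowing the items costs only a polylogarithmic factor. The ReLU kernel has infinite rank, so exact low-rank matrix completion does not apply. The nonlinearity also gives more than a bilinear model can: we recover the individual hidden units, with no rotational ambiguity.

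Our second contribution determines, up to logarithmic factors, how much can be recovered. With $D$ ratings per user, where $d\,\mathrm{polylog}N\le D\le N^{c}$, the algorithm misses a $\mathrm{polylog}N/D$ fraction of the coordinates. Every estimator misses an expected fraction of order at least $1/D$.

Finally, $\mathrm{ReLU}(t)$ and $|t|/2$ differ by a linear function. The method therefore also solves the $\ell_1$ distance geometry problem for random points, with the same assumptions and guarantees.

### 1.1. Related Work

Theory for neural collaborative filtering has addressed kernel limits and generalization [4], and weight recovery when user and item features are known [5]. Exact completion from a near-linear number of entries is well understood for low-rank matrices [6, 7]. Extensions cover monotone links of low-rank matrices [8] and columns on algebraic varieties [9]. Methods for general latent variable models [10, 11] approximate the entries and do not recover latent vectors exactly. Euclidean localization and unfolding [12, 13] benefit from the low rank of squared distance matrices. For $\ell_1$, embeddability is NP-hard in the worst case [14], and rigidity theory [15, 16] studies when a realization is unique. To our knowledge, no polynomial-time exact recovery guarantee was known for the present model with growing $d$, even with every rating observed.

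We borrow several ideas. Centering and fresh batches are used as in [1], and noisy power iteration is studied in [17]. Singer [18] separates independent coordinates through eigenfunctions, and diagonalizing a random tensor contraction is standard [19]. Correcting a prediction by sampled residuals is common in matrix completion (see [7]). Our online regression bound follows [20], and our last sampling argument follows Karger's analysis of matroids [21].

## 2. PROBLEM STATEMENT

Let $\phi(t)=\max\{0,t\}$, and let $W,X\in\mathbb R^{N\times d}$ have independent entries with law $\mu$. The ratings are

$$Y_{ui}=\sum_{k=1}^d\phi(W_{uk}+X_{ik}).\tag{1}$$

We observe $ND$ *draws*. Each is an independent, uniformly random position $(u,i)$ together with its rating. The ratings are unchanged if we permute the hidden units, or add $c_k$ to column $k$ of $W$ and subtract it from column $k$ of $X$. We seek $W$ and $X$ up to these symmetries. Users and items are both called *nodes*.

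**Definition 2.1 (Regular law)** *Let $\mu$ be symmetric with density $p$. For $Z\sim\mu$, put $G(t)=\mathbb P(Z>t)$ and $q(t)=G(|t|)$. We call $\mu$ $\kappa$-regular if*

$$\kappa^{-1}q(t)\le p(t)\le\kappa(1+|t|)^\kappa q(t)\quad\text{for all }t.$$

Gaussian, logistic and Laplace laws are regular. Every regular law satisfies $0<q(t)\le e^{-|t|/\kappa}$.

### 2.1. Algorithm

The algorithm has three stages, which are specified fully in the proofs.

*Calibration.* A power method and a tensor decomposition produce $d$ weight vectors on a group of items. Averaging a user's complete row of ratings against the $k$th vector reveals $f(W_{uk})$, where $f$ is a fixed increasing function.

*Refinement.* Only a few entries of each row are seen. We fit a predictor of the row by stochastic gradient descent, average the predictor exactly, and sample only its residual. Better embeddings give smaller residuals, so the error halves in each round. We obtain a short interval around every coordinate.

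*Linear solve.* Call a draw *safe* if these intervals determine all the activations $s_{uik}=\mathbf 1(W_{uk}+X_{ik}>0)$. We output any solution $\hat W,\hat X$ of the linear system

$$Y_{ui}=\alpha'_u+\beta'_i+\sum_k s_{uik}(\hat W_{uk}+\hat X_{ik})\tag{2}$$

over the safe draws of a final batch. The offsets $\alpha'_u,\beta'_i$ are auxiliary unknowns.

## 3. MAIN RESULT

**Theorem 3.1 (Exact decoding)** *For every $\kappa\ge1$ there are a constant $C$ and a randomized algorithm, using $N^{O(1)}$ arithmetic operations, with the following property. Let $\mu$ be $\kappa$-regular, let $N\ge N_0(\mu)$, and let $J$ be an integer with*

$$d\le J\le N^{1/C},\qquad D\ge J\log^CN.$$

*Given $d$, $J$ and the draws, the algorithm outputs $\hat W,\hat X$. With probability at least $1-N^{-10}$, there are a permutation $\pi$ and a vector $c\in\mathbb R^d$ such that*

$$\begin{aligned}\hat W_{uk}&=W_{u\pi(k)}+c_k&&\text{whenever }q(W_{u\pi(k)})\ge1/J,\\ \hat X_{ik}&=X_{i\pi(k)}-c_k&&\text{whenever }q(X_{i\pi(k)})\ge1/J.\end{aligned}$$

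Take $J=\lceil d\log N\rceil$. Then, with high probability, all but a $3/\log N$ fraction of the nodes are recovered in every coordinate, and (1) gives all ratings among them exactly. The first two stages also tolerate noise.

**Theorem 3.2 (Noisy decoding)** *Under the same assumptions, suppose each draw carries i.i.d. mean-zero additive noise bounded by a known $\sigma\in[0,\sqrt d]$. With probability at least $1-N^{-10}$, the first two stages return an interval containing each entry of $W$ and $X$, up to one common permutation of the columns. Every interval has $\mu$-measure at most $1/J+\sigma/\sqrt J$.*

**Corollary 3.3 ($\ell_1$ distances)** *Let $\mu,N,d,J,D$ be as in Theorem 3.1. Take $2N$ independent points from $\mu^d$ and reveal the $\ell_1$ distances of $4ND$ uniformly random pairs. With probability at least $1-N^{-10}$, all coordinates $t$ with $q(t)\ge1/J$ can be recovered exactly in polynomial time, up to a common translation and signed permutation.*

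The next result shows that both the sample size and the exceptional fraction are nearly optimal.

**Proposition 3.4 (Lower bound)** *Let $\mu$ be regular. For any estimator, even one given $X$ and $\mu$, the expected fraction of entries of $W$ recovered exactly under the best $\pi$ and $c$ is at most*

$$\min\{D/d,\ D/(D+1)\}+1/N.$$

### 3.1. Approach

We state the main lemmas and deduce the theorems here. The remaining proofs are in Section 4.

Constants in $O(\cdot)$ may depend on $\mu$, while all exponents depend only on $\kappa$. We write $\tilde O$ to hide powers of $\log N$, and $\mathsf P$ for any fixed power of $J\log N$. A quantity is *negligible* if it is at most $\mathsf P/\sqrt N$. The constant $C$ is chosen last, so that negligible quantities are below $N^{-1/3}$. "Whp" means with probability $1-N^{-\omega(1)}$, which permits polynomial union bounds.

Put $\Theta=\log^2N$. Whp all coordinates lie in $[-\Theta,\Theta]$, and we condition on this. Conditioning preserves independence and changes the expectations below by $N^{-\omega(1)}$, which we suppress. Sup norms of functions are taken over $[-\Theta,\Theta]^d$.

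**Population structure:** Replace $X$ by $-X$, so that ratings are sums of terms $\phi(w-x)$. Define

$$a_w(t)=\mathbf 1(w>t)-G(t),\qquad K(w,x)=\int a_w(t)a_x(t)\,dt,\qquad \mathbf K(w,x)=\sum_kK(w_k,x_k).$$

The kernel $K$ has mean zero in each argument. It satisfies $K(-w,-x)=K(w,x)$ and

$$K(w,x)-K(w,x')=\int_{x'}^xa_w(t)\,dt,\qquad |K(w,x)|\le\min(|w|,|x|)+O(1).\tag{3}$$

Expanding $\phi(w-x)=\int\mathbf 1(w>t)(1-\mathbf 1(x>t))\,dt$ gives

$$Y_{ui}=\mathbb EY_{ui}+\alpha_u+\beta_i-\mathbf K(W_u,X_i).\tag{4}$$

Here $\alpha_u=\sum_kh(W_{uk})$ and $\beta_i=\sum_kh(-X_{ik})$, where $h$ is the increasing function $w\mapsto\mathbb E\phi(w-Z)$ minus its mean. Let $\mathcal K$ be the integral operator of $K$ on $L^2(\mu)$.

**Lemma 3.5 (Monotone eigenfunction)** *$\mathcal K$ is compact and positive semidefinite, and its top eigenvalue $\lambda$ is simple. The unit top eigenfunction $f$ can be chosen odd and increasing. It is bounded, $f'\asymp q$, and $\mathcal K(f^2)\ne0$. For $t\ge0$,*

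$$\lambda f'(t)=H(f(t)),\qquad H(z)=\tfrac12\,\mathbb E\big[|f(Z)|\,\mathbf 1(|f(Z)|>z)\big].\tag{5}$$

By regularity, if $f$ varies by at most $\delta$ on an interval $I\subset[-\Theta,\Theta]$, then

$$\int_Iq=O(\delta),\qquad\mu(I)=\tilde O(\delta).\tag{6}$$

**Calibration:** A *group* is a set of $n=\lfloor N/\log^3N\rfloor$ users or $n$ items. It is *fresh* if it has not been used before. A *step* uses a new batch of draws to give each node in a target set $m=\lceil J\log^{C_2}N\rceil$ ratings with independent uniform partners in a reference group. We use $O(\log^2N)$ groups and steps. By Chernoff's bound, whp every batch contains enough draws.

We first estimate $\mathbb EY_{ui}$ to negligible error by averaging draws between two groups, which are then set aside. We subtract the estimate from all ratings and absorb its error into the offsets. Now whp all ratings are $\tilde O(\sqrt d)$, by Hoeffding's inequality.

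We describe constructions for a reference group $V$ of items; users are treated symmetrically. A *test* is a vector $g\in\mathbb R^V$ with sum zero. Its *profile* is

$$\Gamma_g(w)=\frac1{\lambda n}\sum_{i\in V}g_i\,\mathbf K(w,X_i).$$

By (4),

$$-\frac1{\lambda n}\sum_iY_{ui}g_i=\Gamma_g(W_u)+b_g,\qquad b_g=-\frac1{\lambda n}\sum_i\beta_ig_i.\tag{7}$$

Write $f_k(w)=f(w_k)$. Tests $g^{(1)},\dots,g^{(d)}$ are *calibrated* if $\|g^{(k)}\|_\infty=O(1)$ and $\|\Gamma_{g^{(k)}}-f_k\|_\infty$ is negligible for each $k$. The entries of a calibrated test can be noisy, because independent noise averages out of its profile.

**Lemma 3.6 (Calibration)** *Using $O(\log^2N)$ groups and steps, one can whp compute $\lambda$ to negligible error and, after a permutation of the coordinates, calibrated tests on a group. Calibrated tests can then be passed along $O(\log N)$ further fresh groups of alternating sides, at one step per group.*

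The permutation depends only on groups already used, so relabeling preserves the law of fresh nodes.

**Finite sample refinement:** An *$\varepsilon$-accurate label* of a user is a list $(\hat\alpha_u,\hat z_{u1},\dots,\hat z_{ud})$ with $|\hat\alpha_u-\alpha_u|\le\varepsilon$ and $|\hat z_{uk}-f(W_{uk})|\le\varepsilon$. Item labels are defined likewise. We always take $\varepsilon\ge N^{-1/4}$. Although $\mu$ and $f$ are unknown, (5) lets us learn them from labels.

**Lemma 3.7 (Learning the law)** *Suppose a group carries $\varepsilon$-accurate labels. For a fixed $\delta=\tilde O(\varepsilon)$, whp one can compute from them a step function $\hat G:[-\Theta,\Theta]\to[0,1]$ with $|\hat G-G|\le\delta$. One can also convert any $\hat z$ with $|\hat z-f(w)|\le\varepsilon$ and $|w|\le\Theta$ into an interval $I$ such that*

$$w\in I\subset I^*(w):=\{t\in[-\Theta,\Theta]:|f(t)-f(w)|\le4\delta\}.$$

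Plugging estimates into (1) could give residuals as large as $d\varepsilon$, since the errors in different coordinates may be dependent. Near-linear sample size requires residuals of order $\sqrt d\,\varepsilon$. The next lemma obtains them by fitting a convex class of predictors.

**Lemma 3.8 (Halving the error)** *Let $V$ carry calibrated tests and $\varepsilon$-accurate labels. Let $U$ be a set of at least $n$ nodes on the other side, whose embeddings are independent of the embeddings, tests and labels of $V$. Suppose $U$ also carries $\varepsilon$-accurate labels and, for a suitable exponent $C_0$,*

$$m\ge(d+1/\varepsilon+\sigma^2/\varepsilon^2)\log^{C_0}N.$$

*Then whp one step gives $U$ labels that are $\varepsilon/2$-accurate.*

*Proof of Theorem 3.2.* Put $\varepsilon_*=(1/J+\sigma/\sqrt J)\log^{-C_1}N$. By (6), we can choose $C_1\ge1$ so that the intervals of Lemma 3.7 at level $\varepsilon_*$ have the required measure. Choose $C_2$ so that Lemma 3.8 applies at all levels $\varepsilon\ge\varepsilon_*$. Zero labels are $\varepsilon_0$-accurate for some $\varepsilon_0=2^L\varepsilon_*$ with $L=O(\log N)$.

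Start from the group of Lemma 3.6, with zero labels. Given a group with calibrated tests and $\varepsilon$-accurate labels, take a fresh group on the other side and give it zero labels. Apply Lemma 3.8 at levels $\varepsilon_0,\varepsilon_0/2,\dots,\varepsilon$, and pass the tests to the new group. After $L+1$ repetitions, we have a user group and an item group with calibrated tests and $\varepsilon_*$-accurate labels. The same procedure, with these two groups as references, labels all unused nodes to accuracy $\varepsilon_*$.

To cover every node, split each side into three nearly equal parts. Run the construction in part 1 to label parts 2 and 3. Run it again in part 2 to label parts 1 and 3. On the users of part 3, the $2d$ vectors $\pm(f(W_{uk}))_u$ are whp separated by a constant in sup norm, while $\varepsilon_*=o(1)$. Matching columns there aligns the two runs. Lemma 3.7 supplies the intervals. ∎

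**Exactness:** Cut the line into $B=20J$ consecutive bins of equal $\mu$-measure, and call bins $3,\dots,B-2$ *inner*. The bins of a node's coordinates form its *type*, which is uniform in $[B]^d$.

A user type $\omega$ and an item type $\xi$ are *compatible* if $|\omega_k-\xi_k|\ge2$ for all $k$. Their *pattern* is then $s(\omega,\xi)=(\mathbf 1(\omega_k>\xi_k))_k$. The patterns available to a node or type $v$ form a subcube $Q_v\subset\{0,1\}^d$, whose free coordinates are exactly those in inner bins.

A *family* assigns to each node $v$ a real affine function $A_v$ on $Q_v$. It *agrees* on a compatible pair $(u,i)$ if $A_u$ and $A_i$ coincide at their pattern. It is *trivial* if all its members are restrictions of one affine function.

**Lemma 3.9 (Rigidity)** *Whp, every family that agrees on the compatible pairs among $\lceil NB\log^4N\rceil$ uniform draws is trivial.*

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $\sigma=0$ and $3B$ in place of $J$; its proof succeeds whp. Corresponding coordinates of a compatible pair are separated by measure at least $1/B$, so their intervals are disjoint. Hence every compatible draw is safe.

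The true parameters solve (2). Let $\Delta$ denote the difference between another solution and this one. In our current sign convention, the functions

$$A_u(s)=\Delta\alpha'_u+\langle\Delta W_u,s\rangle,\qquad A_i(s)=-\Delta\beta'_i+\langle\Delta X_i,s\rangle$$

agree on all compatible draws. By Lemma 3.9 they are restrictions of one function $c_0+\langle c,s\rangle$. Thus $\Delta W_{uk}=c_k$ and $\Delta X_{ik}=c_k$ at every coordinate in an inner bin. These include all coordinates with $q\ge1/J$. Restoring the sign of $X$ completes the proof. ∎

*Proof of Corollary 3.3.* Call half of the points users and half items. Whp at least $ND$ sampled pairs join the halves. Since $\frac12|t|=\phi(t)-t/2$, the halved distances have the form (4), with $h(w)-w/2$ in place of $h(w)$.

Monotonicity of $h$ is used only to fix signs in the proof of Lemma 3.6. Skip that step. Both $\mu$ and $K$ are invariant under reflection, so the remaining arguments hold after a signed permutation. The offsets in (2) absorb the linear terms. ∎

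## 4. PROOFS

### 4.1. Proof of Lemma 3.5

Define $S:L^2(dt)\to L^2(\mu)$ by $S\theta(w)=\int a_w\theta$. It is Hilbert–Schmidt because $\mathbb Ea_Z(t)^2\le q(t)$, and $\mathcal K=SS^*$. The kernel of $S^*S$ is $(1-G(\min(s,t)))\,G(\max(s,t))>0$.

By Jentzsch's theorem, a compact positive semidefinite operator with a strictly positive kernel has a simple top eigenvalue with a positive eigenfunction $\theta$. Hence $f\propto S\theta$ is strictly increasing and has mean zero. It is odd by simplicity and symmetry.

Differentiating $\lambda f=\mathcal Kf$ with (3) gives $\lambda f'(t)=\mathbb E[f(Z)\mathbf 1(Z>t)]$, which is (5). For $t\ge0$, this is at least $q(t)\,\mathbb E[f(Z)\mid Z>0]$ and at most $\sqrt{q(t)}$. The upper bound is integrable, so $f$ is bounded, and then $f'=O(q)$.

Finally, $S^*(f^2)(t)=\mathrm{Cov}(f(Z)^2,\mathbf 1(Z>t))$ is not identically zero, because $f^2$ is not constant. Thus $\mathcal K(f^2)\neq0$. ∎

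### 4.2. Proof of Lemma 3.6

On $L^2(\mu^d)$, define $\mathcal A\Gamma(w)=\lambda^{-1}\int\mathbf K(w,x)\Gamma(x)\,d\mu^d(x)$. This operator fixes $f_1,\dots,f_d$ and has norm at most $\varrho=\varrho(\mu)<1$ on their orthogonal complement. By (3) and Cauchy–Schwarz,

$$\|\mathcal A^j\Gamma\|_\infty=O(\sqrt d)\,\|\Gamma\|_2\quad\text{for all }j\ge1.\tag{8}$$

Let $g$ be a test on $V$ determined by the past, and let $U$ be a fresh group. Each $u\in U$ receives ratings $y_1,\dots,y_m$ of items $i_1,\dots,i_m$ and computes

$$\tau_u=-\frac1{\lambda m}\sum_jy_jg_{i_j}.$$

The *transfer* of $g$ is the test $g'=\tau-\bar\tau$ on $U$, where $\bar\tau$ is the average over $U$. It is linear in $g$, and many tests can share one batch. We explain below how to dispense with knowing $\lambda$.

**Lemma 4.1 (Transfer)** *Let $\|g\|_\infty,\|\tilde g\|_\infty\le s$, and transfer $g$ and $\tilde g$ to $U$ with separate batches. For a negligible $\eta$, whp:*

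*(a) $\max_u|g'_u-\Gamma_g(W_u)|\le s/4$ and $|\bar\tau-b_g|\le\eta s$.*

*(b) $\|\Gamma_{g'}-\mathcal A\Gamma_g\|_\infty\le\eta s$.*

*(c) The entrywise product $g'\tilde g'$ has average within $\eta s^2$ of $\langle\Gamma_g,\Gamma_{\tilde g}\rangle$. After centering, its profile is uniformly within $\eta s^2$ of $\mathcal A(\Gamma_g\Gamma_{\tilde g})$.*

*Proof.* Given the past, the triples $(W_u,\tau_u-b_g,\tilde\tau_u-b_{\tilde g})$ are i.i.d. Their last two entries are bounded by $\mathsf Ps$. By (7), given $W_u$ these entries are independent, with means $\Gamma_g(W_u)$ and $\Gamma_{\tilde g}(W_u)$.

Apply Hoeffding's inequality to the averages over $U$ of these entries and their product. Apply it also to the same averages weighted by $K(x,W_{uk})$, and to the averages of these weights. A grid of mesh $1/N$ gives uniformity in $x$, since $K$ is Lipschitz. Profiles have mean zero, so we obtain (b), (c) and the bound on $\bar\tau$.

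Given all embeddings, Hoeffding's inequality also gives $|\tau_u-b_g-\Gamma_g(W_u)|=\tilde O(s\sqrt{d/m})$. This proves (a) when $C_2$ is large. ∎

**Repeated transfers:** Transfer a test $g^0$ with $\|g^0\|_\infty\le\mathsf P$ along $O(\log^2N)$ fresh groups. Let $s_t$ and $\Gamma^t$ be the successive sup norms and profiles. Lemma 4.1 gives

$$s_{t+1}\le s_t/4+\|\Gamma^t\|_\infty,\qquad\Gamma^{t+1}=\mathcal A\Gamma^t+e_t,\qquad\|e_t\|_\infty\le\eta s_t.\tag{9}$$

By (8) and induction, $s_t\le2\max(s_0,\sup_j\|\mathcal A^j\Gamma^0\|_\infty)\le\mathsf P$. Hence $\|\Gamma^t-\mathcal A^t\Gamma^0\|_\infty$ is negligible. Put $T=2\lceil\log^2N\rceil$. We obtain the following persistence property.

(P) If $\|\Gamma^0-f_k\|_2$ is negligible, then for $t\ge T$ the error $\|\Gamma^t-f_k\|_\infty$ is negligible and $s_t=O(1)$.

It remains to find, for each $k$, one test that satisfies the hypothesis of (P).

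**Finding the top eigenspace:** Start on an item group with a standard Gaussian vector, centered to have sum zero. Whp $s_0=\tilde O(1)$ and $\|\Gamma^0\|_\infty$ is negligible. Then every $\Gamma^t$ is negligible, and (9) makes $s_t$ negligible for $t\ge T/2$. For those $t$ we have $\|e_t\|_\infty\le\mathsf P/N$. The part of $\Gamma^T$ orthogonal to $f_1,\dots,f_d$ therefore has norm at most $\varrho^{T/2}+\mathsf P/N$.

Run $r=4\lceil d+\log^2N\rceil$ independent starts through the same batches, and multiply the results by $\sqrt N$. We obtain $r$ tests of sup norm at most $\mathsf P$. Up to negligible $L^2$ error, their profiles are $\sum_k\Xi_{ka}f_k$ for $a\in[r]$, where $\|\Xi\|\le\mathsf P$.

We claim that $\sigma_{\min}(\Xi)\ge1/\mathsf P$. Let $M\in\mathbb R^{d\times n}$ be the linear map from the uncentered start to $(\langle\Gamma^T,f_k\rangle)_k$. For the analysis only, take as starts the columns of $F=(f(X_{ik}))_{i,k}$. By Hoeffding's inequality their profiles are $f_k$ up to negligible error. Thus (P) shows that $MF-I$ is negligible. Since $\|F\|=O(\sqrt{nd})$, we get $\sigma_{\min}(M)\ge1/(\mathsf P\sqrt N)$.

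The Gaussian starts are independent of $M$. Given $M$, the matrix $\Xi$ is therefore distributed as $\sqrt N(MM^\top)^{1/2}$ times a standard Gaussian $d\times r$ matrix. Whp the latter has least singular value at least $\sqrt r-\sqrt d-\log N\ge1$ [22, Cor. 5.35]. This proves the claim.

Lemma 4.1(c) now estimates $\Xi^\top\Xi$ to negligible error. Whiten the tests using the top $d$ eigenpairs of this estimate. We get tests $g_1,\dots,g_d$ of sup norm at most $\mathsf P$, and an orthogonal matrix $O$, such that

$$\Big\|\Gamma_{g_a}-\sum_kO_{ka}f_k\Big\|_2\ \text{ is negligible for each }a.$$

When $\lambda$ is unknown, omit the factors $1/\lambda$ until just before whitening. This rescales all tests at a given step by a common number. Estimate the trace of the Gram matrix after $T$ and after $T+1$ transfers. The ratio is $\lambda^2$ up to negligible error. Use this estimate to restore the scale and in all later steps. The resulting errors are negligible.

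**Removing the rotation:** Put $\chi=\lambda^{-1}\mathcal K(f^2)$, a nonzero function of mean zero. By independence of the coordinates, $\mathcal A(f_kf_l)=0$ for $k\ne l$, and $\mathcal A(f_k^2)(w)=\chi(w_k)$.

By Lemma 4.1(c), the product test formed from $g_a$ and $g_b$ has profile $\sum_kO_{ka}O_{kb}\chi(w_k)$, up to negligible error. A second use of (c) estimates all inner products of these profiles. This gives, to negligible error, the tensor

$$\|\chi\|_2^2\sum_ko_k^{\otimes4},$$

where $o_k$ is the $k$th row of $O$.

Contract two modes with a standard Gaussian vector $\gamma$. The exact contraction has eigenvectors $o_k$ and eigenvalues $\|\chi\|_2^2\langle o_k,\gamma\rangle^2$. With probability at least $1/2$, the numbers $|\langle o_k,\gamma\rangle|$ are separated by $1/(2d^2)$, so all eigenvalue gaps are at least $1/\mathsf P$. Try $T$ vectors $\gamma$ and keep the one with the largest minimum gap. Whp its eigenvectors are $\pm o_k$, in some order, up to negligible error. The corresponding combinations of $g_1,\dots,g_d$ have profiles $\pm f_k$ up to negligible $L^2$ error.

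**Fixing signs:** Such a test $g$ lives on an item group, since $T$ is even. Transfer it twice. As in Lemma 4.1,

$$-\lambda b_{g'}=\frac1n\sum_u\alpha_ug'_u=\pm\mathbb E[h(Z)f(Z)]+\text{negligible},$$

and the second transfer estimates $b_{g'}$. Both $h$ and $f$ are strictly increasing with mean zero, so $\mathbb E[hf]>0$. This reveals the sign. Correct the signs and apply (P) along fresh groups. ∎

### 4.3. Proof of Lemma 3.7

Set $\hat H(z)=\frac1{2n}\sum_i|\hat z_{i1}|\,\mathbf 1(|\hat z_{i1}|>z)$. Whp the empirical distribution function of every coordinate is uniformly within negligible error of the true one. Together with (6), this gives $\sup_{z\ge0}|\hat H-H|=\tilde O(\varepsilon)$.

Let $\hat\lambda$ be the estimate of $\lambda$. Let $\hat f$ be the odd, piecewise linear function with $\hat f(0)=0$ and $\hat\lambda\hat f'=\hat H(\hat f)$ on $t\ge0$. Since $H$ is nonincreasing, (5) implies, almost everywhere on $t\ge0$,

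$$\frac{d}{dt}|\hat f-f|\le\sup_{z\ge0}\big|\hat H(z)/\hat\lambda-H(z)/\lambda\big|.$$

Hence $|\hat f-f|=\tilde O(\varepsilon)$ on $[-\Theta,\Theta]$. Let $\hat G(t)$ be the fraction of nodes with $\hat z_{i1}>\hat f(t)$. By (6), $|\hat G-G|=\tilde O(\varepsilon)$.

Choose $\delta\ge\varepsilon$ to bound both errors. Then $I=\{t\in[-\Theta,\Theta]:|\hat f(t)-\hat z|\le2\delta\}$ has the stated properties. ∎

### 4.4. Proof of Lemma 3.8

Apply Lemma 3.7 to $V$. Let $I_{ik}$ and $I_{uk}$ be the resulting intervals, with midpoints $\hat X_{ik}$ and $\hat W_{uk}$. By Fubini's theorem and (6), the expected length of $I^*(Z)$ is $\tilde O(\varepsilon)$. Lengths are at most $2\Theta$, so Bernstein's inequality gives, whp and for all $u,i,k$,

$$\sum_l|I_{ul}|+\sum_l|I_{il}|=\tilde O(d\varepsilon+1),\qquad\frac1n\sum_{j\in V}|I_{jk}|=\tilde O(\varepsilon).\tag{10}$$

We apply Bernstein's inequality to the larger intervals $I^*$, so no independence of the labels is needed.

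**A linear class of predictors:** Fix $u\in U$. Integrals are now over $[-\Theta,\Theta]$, which changes $K$ by $N^{-\omega(1)}$. Put $\hat a_w(t)=\mathbf 1(w>t)-\hat G(t)$ and $v_k=\mathbf 1_{I_{uk}}+\delta$. Fix $R=\tilde O(d\varepsilon+1)$ exceeding $2\sum_k\int v_k$ and every $2\varepsilon+\sum_k|I_{ik}|$. In the Hilbert space $\mathbb R\oplus L^2(dt)^d$, define features and predictors

$$\psi_i=\Big(\sqrt{R/2},\ \big(\sqrt{v_k}\,\hat a_{\hat X_{ik}}\big)_k\Big),\qquad P_\theta(i)=\hat\alpha_u+\hat\beta_i-\sum_k\int\hat a_{\hat W_{uk}}\hat a_{\hat X_{ik}}+\langle\theta,\psi_i\rangle.$$

The features are step functions with polynomially many pieces, and $\|\psi_i\|^2\le R$. Define $\theta^*$ by

$$\theta^*_0=-\sqrt{2/R}\,\sum_k\int a_{W_{uk}}(\hat G-G),\qquad\theta^*_k=\frac{\hat a_{\hat W_{uk}}-a_{W_{uk}}}{\sqrt{v_k}}.$$

Since $|\hat a_{\hat W_{uk}}-a_{W_{uk}}|\le v_k$ and $|\hat G-G|\le v_k$, we have $\|\theta^*\|^2\le R$. Substitution gives $P_{\theta^*}(i)=\hat\alpha_u+\hat\beta_i-\mathbf K(W_u,\hat X_i)$. By (3), its residual is

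$$r_i:=Y_{ui}-P_{\theta^*}(i)=(\alpha_u-\hat\alpha_u)+(\beta_i-\hat\beta_i)-\sum_k\rho_k(i),\qquad\rho_k(i)=\int_{\hat X_{ik}}^{X_{ik}}a_{W_{uk}}.$$

In particular, $|r_i|\le R$.

Condition on the embeddings and labels of $V$. The vectors $\rho_k$ are independent and have mean zero, because $W_u$ is independent of this information. Write $\|\rho\|_V^2=n^{-1}\sum_i\rho(i)^2$. By Cauchy–Schwarz, (6) and (10),

$$\|\rho_k\|_V^2\le\frac{2\Theta}n\sum_i|I_{ik}|=\tilde O(\varepsilon),\qquad\mathbb E\|\rho_k\|_V^2\le\frac1n\sum_i|I_{ik}|\int_{I_{ik}}q=\tilde O(\varepsilon^2).$$

We use Bernstein's inequality in Hilbert space [23]: a sum of independent centered vectors with norms at most $b$ and total second moment $v$ has norm $\tilde O(\sqrt v+b)$ whp. It yields

$$\|r\|_V^2=\tilde O(d\varepsilon^2+\varepsilon).\tag{11}$$

**Online fitting:** Let $(i_j,y_j)_{j\le m}$ be the new draws of $u$. Starting from $\theta_1=0$, set

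$$e_j=y_j-P_{\theta_j}(i_j),\qquad\theta_{j+1}=\Pi(\theta_j+e_j\psi_{i_j}/R),$$

where $\Pi$ projects onto the ball of radius $\sqrt R$. Put $e_j^*=y_j-P_{\theta^*}(i_j)$. Both $|e_j|$ and $|e_j^*|$ are at most $b=3R+\sigma$. Also,

$$\|\theta_{j+1}-\theta^*\|^2\le\|\theta_j-\theta^*\|^2-(e_j^2-2e_je_j^*)/R.$$

Sum this inequality, then apply (11) and Bernstein's inequality. Whp,

$$\sum_je_j^2\le4\sum_j(e_j^*)^2+2R^2=\tilde O\big(m(d\varepsilon^2+\varepsilon+\sigma^2)+b^2\big).\tag{12}$$

Let $\mathbb E_{j-1}$ denote expectation given everything before draw $j$. The process $\exp\big(b^{-2}\sum_j(\frac12\mathbb E_{j-1}e_j^2-e_j^2)\big)$ is a supermartingale. Hence the last bound in (12) also holds whp for $\sum_j\mathbb E_{j-1}e_j^2$.

**Debiasing:** Let $g$ be a calibrated test or the all-ones vector, and compute

$$\frac1m\sum_{j=1}^m\Big(e_jg_{i_j}+\frac1n\sum_{i\in V}P_{\theta_j}(i)g_i\Big).$$

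Each summand has conditional mean $n^{-1}\sum_iY_{ui}g_i$. Its deviation from this mean is $O(b)$, and its conditional variance is $O(\mathbb E_{j-1}e_j^2)$. By Freedman's martingale form of Bernstein's inequality [24], the error is whp

$$\tilde O\left(\sqrt{\frac{d\varepsilon^2+\varepsilon+\sigma^2}m}+\frac{d\varepsilon+1+\sigma}m\right)\le\frac{\varepsilon}{\log N}.$$

For $g=\mathbf 1$, the target is $\alpha_u$ up to negligible error, by Hoeffding's inequality. For $g=g^{(k)}$, multiply the estimate by $-1/\hat\lambda$ and center it over $U$. Centering removes $b_g$ from (7), and the average of $f(W_{uk})$ over $U$ is negligible whp. The new labels therefore have error $O(\varepsilon/\log N)+N^{-1/3}\le\varepsilon/2$. ∎

### 4.5. Proof of Lemma 3.9

**Lemma 4.2 (Spanning)** *Suppose each of several independent trials succeeds with probability at least $\gamma$. A success returns a point of a subcube $Q$ with independent coordinates, and each free coordinate takes each value with probability at least $1/B$.*

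*(a) For an $r$-dimensional space of affine functions on $Q$, a trial returns a point where some member is nonzero with probability at least $\gamma r/(2B)$.*

*(b) The points from $\ell$ trials affinely span $Q$, except with probability at most $(d+1)e^{-\gamma\ell/(2B)}$.*

*Proof.* Note that $r\le d+1\le B$. Part (a) is clear if the space contains a nonzero constant. Otherwise, row reduction gives $r$ pivot coordinates. Given the other coordinates, a common zero requires one prescribed value at each pivot. This has probability at most $(1-1/B)^r\le1-r/(2B)$.

For (b), consider the space of functions vanishing at all points so far. By (a), each trial multiplies its expected dimension by at most $1-\gamma/(2B)$. ∎

A uniform partner is compatible with a given node with probability at least $(1-3/B)^d\ge1/2$. So Lemma 4.2 applies to the patterns of any node, with $\gamma=1/2$.

**A rigid core:** Fix a set $U_0$ of $n_0=\lceil B^4\log^2N\rceil$ users. Consider item types $\xi,\xi'$ that coincide outside one coordinate $k$, with $\xi'_k$ inner. Then $Q_\xi\subset Q_{\xi'}$. Call a user *common* to them if it is compatible with both and has the same pattern with both.

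At least one of the bins $\omega_k=1$ and $\omega_k=B$ meets this requirement in coordinate $k$, and both do if $\xi_k$ is inner. Thus Lemma 4.2 applies with $\gamma=1/(2B)$. There are at most $dB^{d+1}$ such pairs, so whp

$$\text{for every such pair, the patterns of the common users in }U_0\text{ affinely span }Q_\xi.\tag{13}$$

Fix the types of $U_0$ so that (13) holds. Say that $\xi$ *accepts* a family $(A_u)_{u\in U_0}$ if some affine function $A_\xi$ on $Q_\xi$ agrees with every compatible user of $U_0$. The families accepted by $\xi$ form a linear space. By (13), $A_\xi$ is unique. If both members of a pair as above accept, then $A_{\xi'}$ extends $A_\xi$.

We claim that a family accepted by at least a $1-B^{-2}$ fraction of the types is trivial. Draw $\xi$ uniformly, and independently draw $\xi'$ uniformly among types with all bins inner. Change $\xi$ into $\xi'$ one coordinate at a time. Each of the $d+1$ types on this path has density at most $(1-4/B)^{-d}\le2$ with respect to the uniform law. So all of them accept, except with probability at most $2(d+1)/B^2\le1/(5B)$. When they all accept, $A_{\xi'}$ extends $A_\xi$.

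By averaging, we can fix $\xi'$ so that $A:=A_{\xi'}$, defined on the whole cube, extends $A_\xi$ for all but a $1/(5B)$ fraction of the types $\xi$. Suppose $A_u-A$ were nonzero on $Q_u$ for some $u\in U_0$. By Lemma 4.2(a), at least a $1/(4B)$ fraction of the types would be compatible with $u$ and give a pattern where $A_u\ne A$. This contradiction proves the claim.

Now reveal a set $V_0$ of $n_1=B^3n_0$ items one at a time. The families accepted by all revealed items form a space of dimension at most $(d+1)n_0\le Bn_0/10$. While this space contains a nontrivial family, each new item lowers its dimension with probability at least $B^{-2}$. By Chernoff's bound, whp agreement on the compatible pairs of $U_0\times V_0$ forces a family to be trivial on $U_0$.

**From the core to a sparse sample:** Call a set of positions *rigid* if agreement on its compatible pairs forces the whole family to be trivial. Take $U_1\subset U_0$ and a set $V_1$ of items, both of size $\ell=\lceil B\log^2N\rceil$. Whp

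$$E=(U_0\times V_0)\cup(U_1\times[N])\cup([N]\times V_1)$$

is rigid. Indeed, the first block gives one affine function on $U_0$. By Lemma 4.2(b), the second block extends it to every item, and the third extends it to every user.

Now choose the index sets uniformly at random. By exchangeability and Markov's inequality, whp the types are such that this random $E$ is rigid with probability at least $1/2$. Fix such types. Each position lies in $E$ with probability at most $2\ell/N+n_0n_1/N^2\le3\ell/N$.

Let $\mathcal N$ be any linear space of families containing the trivial ones, and let $r$ be its dimension modulo them. A rigid set contains at least $r$ compatible pairs on which some member of $\mathcal N$ disagrees. Averaging over $E$ shows that there are at least $rN/(6\ell)$ such pairs in total. A uniform draw hits one with probability at least $r/(6\ell N)$, and imposing agreement there lowers $r$ by one.

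Initially $r\le2N(d+1)$. After $\lceil NB\log^4N\rceil$ draws,

$$\mathbb Er\le2N(d+1)\exp\big(-B\log^4N/(6\ell)\big)=N^{-\omega(1)}.$$

Hence whp $r=0$. ∎

### 4.6. Proof of Proposition 3.4

Condition on $X$, the draws and their activation patterns. The rows of $W$ remain independent. Suppose user $u$ rated $n_u$ distinct items, with activation matrix $S_u\in\{0,1\}^{n_u\times d}$. Then $W_u$ has a conditional density on a translate of $\ker S_u$. Each coordinate is therefore either determined or has a law without atoms. At most $n_u$ coordinates are determined, and $\mathbb En_u\le D$.

A coordinate is also undetermined if its column of $S_u$ is zero. By exchangeability and Jensen's inequality, this has unconditional probability $\mathbb E[1/(n_u+1)]\ge1/(D+1)$.

Matching two entries of a column under a common shift requires guessing their difference exactly. This has probability zero if either entry is undetermined. Almost surely, then, the number of matched entries is at most the number of determined entries plus $d$. Taking expectations and dividing by $Nd$ proves the bound. ∎

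## 5. CONCLUSIONS

For i.i.d. embeddings from an unknown regular symmetric law, with $d$ at most a small power of $N$, ratings alone reveal almost all embeddings of the additive ReLU model. They can be decoded exactly, in polynomial time, from a nearly optimal number of samples. We have not optimized the exponent $C$ or tested the algorithm numerically. Correlated coordinates, different laws for users and items, and deeper networks remain open.

## 6. REFERENCES

[1] S. Oymak and M. S. Asif, "Exactly decoding a vector through ReLU activation," in *ICASSP*, 2019.

[2] P. Covington, J. Adams, and E. Sargin, "Deep neural networks for YouTube recommendations," in *RecSys*, 2016.

[3] X. He, L. Liao, H. Zhang, L. Nie, X. Hu, and T.-S. Chua, "Neural collaborative filtering," in *WWW*, 2017.

[4] D. Xu, C. Ruan, E. Korpeoglu, S. Kumar, and K. Achan, "Rethinking neural vs. matrix-factorization collaborative filtering: the theoretical perspectives," *arXiv:2110.12141*, 2021.

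[5] K. Zhong, Z. Song, P. Jain, and I. S. Dhillon, "Nonlinear inductive matrix completion based on one-layer neural networks," *arXiv:1805.10477*, 2018.

[6] E. J. Candès and T. Tao, "The power of convex relaxation: near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[7] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," *arXiv:2609.17048*, 2026.

[8] R. Ganti, L. Balzano, and R. Willett, "Matrix completion under monotonic single index models," *arXiv:1512.08787*, 2015.

[9] G. Ongie, R. Willett, R. D. Nowak, and L. Balzano, "Algebraic variety models for high-rank matrix completion," *arXiv:1703.09631*, 2017.

[10] S. Chatterjee, "Matrix estimation by universal singular value thresholding," *Ann. Statist.*, 2015.

[11] C. Borgs, J. Chayes, D. Shah, and C. L. Yu, "Iterative collaborative filtering for sparse matrix estimation," *arXiv:1712.00710*, 2017.

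[12] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *arXiv:1103.1417*, 2011.

[13] Y. Chen, Y. Chen, and H. Zhang, "Model-based learning of latent Euclidean embedding from relational data," *arXiv:2611.00765*, 2026.

[14] D. Avis and M. Deza, "The cut cone, $L^1$ embeddability, complexity, and multicommodity flows," *Networks*, 1991.

[15] D. Kitson, "Finite and infinitesimal rigidity with polyhedral norms," *arXiv:1401.1336*, 2014.

[16] S. Dewar, "Uniquely realisable graphs in polyhedral normed spaces," *arXiv:2504.02139*, 2025.

[17] M. Hardt and E. Price, "The noisy power method: a meta algorithm with applications," in *NIPS*, 2014.

[18] A. Singer, "Spectral independent component analysis," *Appl. Comput. Harmon. Anal.*, 2006.

[19] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *JMLR*, 2014.

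[20] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Networks*, 1996.

[21] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, 1998.

[22] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," *arXiv:1011.3027*, 2010.

[23] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[24] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
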